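# Universal Sample Coding for Sources with Memory: Sharp Thresholds without Common Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Kobus, Tung and Gündüz showed that independent samples from an unknown distribution can be communicated at a vanishing rate, in close analogy with universal source coding. We determine how far this extends to sources with memory when the encoder and decoder have only private randomness. We consider stationary ergodic sources on $k$ symbols whose next-symbol probabilities are bounded below and change by at most $v_j$ when symbols more than $j$ steps back are altered, where $v_j\downarrow0$. For a fixed total variation error in $(0,1)$, a universal code of vanishing rate exists if and only if $jv_j\to0$. For exact samples, one exists if and only if $\sum_{j=a}^{2^a}v_j\to0$ as $a\to\infty$. For $v_j=Aj^{-\alpha}$, the minimax rate of exact coding at blocklength $n$ has order $(\log n)^{1-\alpha}$ if $\alpha>1$, and tends to $\log k$, the rate of plain text, if $\alpha\le1$. With common randomness it vanishes for every $\alpha>0$. Moreover, for every sequence of decoders without common randomness, there is one stationary ergodic source whose exact samples cost its full entropy rate. Sample coding without common randomness therefore has no counterpart of the Lempel–Ziv theorem.

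## 1 Introduction

A server holds an autoregressive model $P$, and a client wants $n$ symbols generated by it. How many bits must the server send? It can generate a string and compress it, which costs about $n$ times the entropy rate. But the client needs only some string with the right distribution, and has randomness of its own. One may hope that this randomness supplies nearly all of the entropy.

For independent samples, the cost is indeed small. Kobus et al. (2024) introduced *universal sample coding* and showed that $n$ samples from an unknown distribution on $k$ symbols cost $\Theta(\log n)$ bits, the order of the redundancy of universal source coding. Their scheme uses common randomness, but a vanishing rate does not require it: the encoder can send the symbol counts of a sample, and the decoder can shuffle.

Kobus et al. also ask whether the results of universal source coding carry over to samples, and they propose language models as an application. Both points lead to sources with memory. There, the central result of universal source coding is that one code has vanishing redundancy per symbol for every stationary ergodic source (Ziv and Lempel, 1978). With unlimited common randomness, this transfers directly to sample coding. We show that without common randomness it fails, and we locate the amount of memory at which it fails.

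Our contributions are as follows. All concern finite alphabets, next-symbol probabilities bounded below, and no common randomness.

- We give a code that sends a Markov approximation of $P$ and a sparse random set of stretches of a sample. The decoder fills in the rest (Theorem 5.1).
- We prove lower bounds for all codes (Theorem 5.3). Together with the code, they give necessary and sufficient conditions on the decay of memory for a vanishing rate, for both exact and approximate samples (Corollary 5.6).
- We show that every sequence of decoders needs the full entropy rate to produce exact samples of some stationary ergodic source. Its kernel can be arbitrarily close to any given positive Markov kernel (Theorem 5.4).
- We show that exact coding can cost as much as plain text even for models described by $O(n\log^4n)$ bits (Proposition 6.1).

**Table 1:** Minimax bits per symbol as $n\to\infty$, for $v_j=Aj^{-\alpha}$ with fixed $A\in(0,1]$.

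| | $\alpha>1$ | $\alpha=1$ | $0<\alpha<1$ |
|---|---|---|---|
| common randomness, exact | $O((\log n)^{-2\alpha})$ | $O((\log n)^{-2})$ | $O((\log n)^{-2\alpha})$ |
| none, fixed error $\varepsilon\in(0,1)$ | $\Theta((\log n)^{1-\alpha})$ | $\Theta(1)$ | $\to(1-\varepsilon)\log k$ |
| none, exact | $\Theta((\log n)^{1-\alpha})$ | $\to\log k$ | $\to\log k$ |

## 2 Notation

The alphabet is $\mathcal X=\{1,\dots,k\}$ with $k\ge2$, and $\beta\in(0,1/k)$ is fixed. We write $x_s^t=(x_s,\dots,x_t)$, and $x_{<t}$ for the symbols before time $t$. Logarithms have base 2, except for $\ln$. For a stationary source $P$, the law of $X_1^n$ is $P_n$, its entropy is $\mathbf H(P_n)$, and the entropy rate is $h(P)$. Unless stated otherwise, $c,C>0$ are constants depending only on $k$ and $\beta$, whose values may change between occurrences, and $n$ is sufficiently large in terms of $k$ and $\beta$.

## 3 Background

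With common randomness and a reference law $Q$, an exact sample from $P$ can be sent with

$$\mathbf D_{\rm KL}(P\|Q)+2\log(\mathbf D_{\rm KL}(P\|Q)+1)+O(1)\tag{1}$$

expected bits (Harsha et al., 2010). Removing common randomness is known to raise the cost. For a known memoryless channel, the rate rises from the mutual information to Wyner's common information (Wyner, 1975; Cuff, 2013). Exact simulation can cost more still (Kumar et al., 2014; Yu and Tan, 2020; Yu, 2026).

Universal generation without common randomness was studied by Li and El Gamal (2018) for one continuous variable. Choi and Li (2021) obtained sublinear cost for independent samples from certain classes on infinite alphabets. For approximate independent samples from a smooth $d$-parameter family, Hayashi and Tan (2018) showed that the optimal length is asymptotic to $\frac d2\log n$. To our knowledge, no earlier work determines when a vanishing rate is possible for sources with unbounded memory. Shields (1993) proved that the redundancy of source coding for ergodic sources can vanish arbitrarily slowly. In our lower bounds the rate does not vanish at all.

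Our sources are known as chains with complete connections, or $g$-measures (Keane, 1972). The idea that such a chain consults its distant past only occasionally underlies the decomposition of Kalikow (1990) and the perfect simulation algorithm of Comets et al. (2002). Our code implements this idea through the auxiliary-variable coupling of Edwards and Sokal (1988). Our hard sources superpose perturbations of increasing range and geometrically decreasing weight, as do those of Bramson and Kalikow (1993), with random tables in place of their majority functions.

## 4 Communication of samples with memory

### 4.1 Sources

A *kernel* $p(a|u)$ assigns a distribution on $\mathcal X$ to each infinite past $u$. A stationary source has kernel $p$ if $\Pr(X_t=a\mid X_{<t})=p(a|X_{<t})$ almost surely. Every continuous kernel belongs to some stationary source (Keane, 1972). By passing to an ergodic component, it belongs to a stationary ergodic one.

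A *profile* is a non-increasing sequence $v=(v_j)_{j\ge1}$ in $[0,1]$ that tends to $0$. We say that $p$ has *variations at most $v$* if

$$|p(a|u)-p(a|u')|\le v_j\quad\text{whenever $u$ and $u'$ agree in their last $j$ symbols.}$$

Let $\mathcal P(v)$ be the class of stationary ergodic sources having a kernel $p\ge\beta$ with variations at most $v$. For integers $\ell\le J$, put

$$V(\ell,J)=\ell v_\ell+\sum_{j=\ell+1}^Jv_j .$$

### 4.2 Sample communication

A *decoder* $K$ of blocklength $n$ consists of a prefix-free set of binary messages and an output law $K_w$ on $\mathcal X^n$ for each message $w$. The encoder knows $P$ and sends a random message $W$. The cost at error $\varepsilon$ is

$$\mathcal L_\varepsilon(K,P)=\inf\Big\{\mathbf E|W|:\ \mathrm{TV}\Big(\sum_w\Pr(W=w)K_w,\ P_n\Big)\le\varepsilon\Big\},$$

where $\inf\emptyset=\infty$. The minimax cost is

$$L_n^\varepsilon(v)=\inf_K\sup_{P\in\mathcal P(v)}\mathcal L_\varepsilon(K,P).$$

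The case $\varepsilon=0$ is exact sample coding. Sending a sample in plain text with probability $1-\varepsilon$ gives $L_n^\varepsilon(v)\le(1-\varepsilon)n\log k+2$.

For comparison, suppose common randomness is available. Apply (1) with $Q(x)$ proportional to $2^{-l(x)}$, where $l$ is the Lempel–Ziv code length. The cost is then $o(n)$ for every stationary ergodic source. Uniformly over $\mathcal P(v)$, a cost of

$$O\big(nv_{\ell_-}^2+\sqrt n\log n\big),\qquad \ell_-=\Big\lfloor\frac{\log n}{2\log k}\Big\rfloor,\tag{2}$$

is achievable (Appendix A).

## 5 Universal sample coding without common randomness

A Markov approximation of order $\ell_-$ can be described in $O(\sqrt n\log n)$ bits. Dependence at much longer range is too expensive to describe. The encoder also cannot correct for it on symbols generated by the decoder, since it does not see them. It therefore generates some stretches of the output itself and places all of the long-range dependence inside them.

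**Theorem 5.1 (Upper bound).** *For every profile $v$,*

$$L_n^0(v)\le Cn\,V(\ell_-,n)+C\sqrt n\log n,$$

$$L_n^{1/n}(v)\le Cn\max_{\ell_-\le j\le n}jv_j+C\sqrt n\log n .$$

*One decoder, which does not depend on $v$, attains both bounds.*

### 5.1 Partial revelation

The following lemma uses the Edwards–Sokal coupling as a code.

**Lemma 5.2.** *Let $Q$ be a positive law on $\mathcal X^n$ known to both parties. Let $R=Q\prod_{\gamma}g_\gamma$ be a probability law, with finitely many factors known only to the encoder. Suppose $g_\gamma$ depends only on the coordinates in an interval $I_\gamma$, and $|\ln g_\gamma|\le a_\gamma$. Then an exact sample from $R$ can be communicated without common randomness, with expected length at most*

$$1+\sum_\gamma2a_\gamma\big(|I_\gamma|\log k+2\log n+4\big).$$

*Proof.* The encoder draws $X\sim R$. It marks each $\gamma$ independently with probability $1-e^{-a_\gamma}/g_\gamma(X)$, which lies in $[0,2a_\gamma]$. For each marked $\gamma$ it sends a flag bit, the endpoints of $I_\gamma$ and the symbols of $X$ there. It ends with a stop bit. This gives the stated length.

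Let $\mathcal S$ be the marked set and $U=\bigcup_{\gamma\in\mathcal S}I_\gamma$. The probability of the pair $(x,\mathcal S)$ is

$$Q(x)\prod_{\gamma\notin\mathcal S}e^{-a_\gamma}\prod_{\gamma\in\mathcal S}\big(g_\gamma(x)-e^{-a_\gamma}\big).$$

Apart from $Q(x)$, this depends on $x$ only through $x_U$. Given $\mathcal S$ and $X_U$, the string $X$ therefore has law $Q(\cdot\,|X_U)$. The decoder samples from this conditional law, so its output has law $R$. $\square$

### 5.2 Coding algorithm

**Algorithm 1** Sample coding by partial revelation

1. The encoder draws a past $u$ from $P$.
2. It sends a rounded Markov approximation of order $\ell_-$ and the last $\ell_-$ symbols of $u$. These define $Q$.
3. It factors the likelihood ratio of $P(\cdot|u)$ to $Q$. For each range $r=2\ell_-,4\ell_-,\dots$, there is one factor per block of $r$ positions.
4. It applies Lemma 5.2, and the decoder fills in the unrevealed positions using $Q$.

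A factor of range $r$ has logarithm $O(rv_{r/2})$. It therefore causes an $O(rv_{r/2})$ fraction of the string to be revealed, and summing over ranges gives $V(\ell_-,n)$. If a small error is allowed, each factor can be stopped at its typical size $O(v_{r/2}\sqrt{r\log n})$. Appendix A gives the proof of Theorem 5.1.

### 5.3 Lower bound

**Theorem 5.3 (Lower bound).** *Let $\ell_+=\lceil70\beta^{-1}\log n\rceil$. For every profile $v$ and every $\varepsilon\in[0,1)$,*

$$L_n^0(v)\ge cn\min\{1,V(\ell_+,n)\}-C\log n,$$

$$L_n^\varepsilon(v)\ge c(1-\varepsilon)n\min\{1,\ell_+v_{\ell_+}\}-Cn^{4/5}.$$

**Theorem 5.4 (Full entropy rate).** *Let $q$ be a positive Markov kernel of finite order, $\delta>0$, $v$ a profile, and $(K^{(n)})$ any sequence of decoders, one for each blocklength. In each case below there is a stationary ergodic source $P$, with a kernel $p$ such that $|p-q|\le\delta$ and $p-q$ has variations at most $v$, that satisfies the stated bound.*

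*(a) If $\liminf_j jv_j>0$, then $\liminf_n\mathcal L_0(K^{(n)},P)/n\ge h(P)$.*

*(b) If $jv_j\to\infty$, then $\liminf_n\mathcal L_\varepsilon(K^{(n)},P)/n\ge(1-\varepsilon)h(P)$ for every $\varepsilon\in[0,1)$.*

Theorem 5.4 is tight. The encoder can draw a sample and, with probability $1-\varepsilon$, send its Lempel–Ziv encoding.

The idea of the proof is that a source built from random tables suppresses certain continuations of each context. A decoder cannot know these tables. It produces the suppressed continuations at their unsuppressed frequency, unless the message has nearly determined the context. If most contexts are nearly determined, the decoder contributes little entropy.

**Hard sources.** Let $q\ge\beta+2\kappa$ be a Markov kernel, where $\kappa>0$. Necessarily $\kappa<1/4$. Choose a set of *levels* $\mathcal M\subseteq\{0,1,\dots\}$ and positive integer *ranges* $r_m$, non-decreasing in $m\in\mathcal M$. Let $f_m:\mathcal X^{r_m}\to\{-1,1\}$ be tables with independent uniform entries. Write $f_m(u)$ for the entry at the last $r_m$ symbols of $u$. Put $\phi(1)=1$, $\phi(2)=-1$ and $\phi(a)=0$ otherwise, and define

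$$p(a|u)=q(a|u)+\kappa\phi(a)\sum_{m\in\mathcal M}4^{-m}f_m(u).\tag{3}$$

This kernel is continuous and at least $\beta$. If $4^{-m}\le v_{r_m}$ for all $m\in\mathcal M$, then $p-q$ has variations at most $v$, because

$$2\kappa\sum_{m:\,r_m>j}4^{-m}\le\tfrac83\kappa v_j\le v_j.$$

For uniform $q$ we take $\kappa=(1/k-\beta)/2$. If $m_0=\min\mathcal M$, then $p\le1/k+4^{-m_0}$, so

$$-\log P_n(x)\ge n\log k-2kn4^{-m_0}\quad\text{for all }x.\tag{4}$$

**Plans.** Fix $\eta\in(0,\beta/7]$, put $\ell=\lceil10\eta^{-1}\log n\rceil$, and choose an integer $J\in[\ell,n/4]$. Call a level *visible* if $\ell\le r_m\le J$. A *plan* is a sequence $m_1\le\dots\le m_T$ of visible levels with $i\le\eta r_{m_i}$ for all $i$. It specifies which table is tested at each of $T$ consecutive positions. Define

$$\theta=\exp\Big(-\frac{2\kappa}3\sum_{i=1}^T4^{-m_i}\Big),\qquad\Delta=n\log k-(\log k-7\eta)(n-2J)(1-\theta).$$

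We use two kinds of plan.

- A *short plan* repeats one visible level $T=\lfloor(\log n)/10\rfloor$ times.
- The *long plan* takes $m_i$ to be the least visible level with $i\le\eta r_{m_i}$, for as long as one exists.

In the long plan, $4^{-m_i}$ is at least $3/4$ of the sum of $4^{-m}$ over visible $m$ with $i\le\eta r_m$. Summing over $i$ and using $\lfloor\eta r_m\rfloor\ge\eta r_m/2$ gives

$$\theta\le e^{-\kappa\eta\Gamma/4},\qquad\Gamma=\sum_{m\text{ visible}}4^{-m}r_m.\tag{5}$$

The next proposition says that the decoder can supply at most about $\Delta$ bits of entropy. Its constants, and its threshold on $n$, may also depend on $\eta$ and on the order of $q$. It is proved in Appendix B.

**Proposition 5.5.** *Fix a decoder $K$ and a plan. With probability at least $1-e^{-n^2}$ over the tables, every stationary source $P$ with kernel (3) satisfies*

$$\mathcal L_0(K,P)\ge\mathbf H(P_n)-\Delta-C\log n.\tag{6}$$

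*If the plan is short, then on the same event, for all $\varepsilon\in[0,1)$ and $H_0\le n\log k$,*

$$\mathcal L_\varepsilon(K,P)\ge(1-\varepsilon-\xi)_+(H_0-\Delta)-Cn^{4/5},\tag{7}$$

*where $\xi=P_n\{x:-\log P_n(x)<H_0\}$.*

To choose ranges for a given profile, let $\rho_m=\max\{j:v_j\ge4^{-m}\}$, with $\rho_m=0$ if there is no such $j$. Then

$$v_j/3\le\sum_{m:\,\rho_m\ge j}4^{-m}\le4v_j/3,$$

and hence

$$V(\ell,J)\le3\sum_{m:\,\rho_m\ge\ell}4^{-m}\min\{\rho_m,J\}.\tag{8}$$

*Proof of Theorem 5.3.* Take $\eta=\beta/7$, so that $\ell=\ell_+$, and $J=\lfloor n/4\rfloor$. Replacing $v_j$ by $\min\{v_j,1/\ell\}$ shrinks the class and changes neither minimum in the theorem. The case $v_\ell=0$ is trivial, so assume $0<v_\ell\le1/\ell$.

Take $q$ uniform, $\mathcal M=\{m:4^{-m}\le v_\ell\}$ and $r_m=\min\{\rho_m,J\}$. Every level is visible, and every stationary ergodic source with kernel (3) lies in $\mathcal P(v)$. By (4), the choice $H_0=n\log k-2knv_\ell$ gives $\xi=0$ and $\mathbf H(P_n)\ge H_0$. Also,

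$$H_0-\Delta\ge\tfrac n4(1-\theta)-2knv_\ell.\tag{9}$$

For the long plan, (8) gives $\Gamma\ge V(\ell,J)/3\ge V(\ell,n)/15$. Hence $1-\theta\ge c\min\{1,V(\ell,n)\}$ by (5). For the short plan at the least level, $4^{-m}>v_\ell/4$ and $T\ge c\ell$, so $1-\theta\ge c\ell v_\ell$.

Since $\ell v_\ell\le\min\{1,V(\ell,n)\}$ and $\ell\to\infty$, the subtracted term in (9) is at most half of the first term in both cases. Now apply (6) and (7). $\square$

*Proof of Theorem 5.4.* Choose $\beta,\kappa>0$ with $\beta+2\kappa\le\min q$. Take $J=\lfloor\sqrt n\rfloor$ and $\mathcal M=\{m\ge m_0\}$. Here $m_0$ is large enough that $4^{-m_0}\le\delta$ and the ranges below are positive.

(a) Choose $A>0$ with $v_j\ge A/j$ for all $j$, and put $r_m=\lfloor A4^m\rfloor$. For fixed $\eta$, the number of visible levels tends to infinity, and each contributes at least $A/2$ to $\Gamma$. Thus $\theta\to0$ for the long plan.

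(b) Put $r_m=\min\{\rho_m,8^m\}$, so that $4^{-m}r_m\to\infty$. Let $m$ be the least level with $r_m\ge\ell$. Then $4^{-m}\ell>4^{-m}r_{m-1}\to\infty$. In particular $r_m\le\ell^{3/2}\le J$ for large $n$. The level is therefore visible, and $\theta\to0$ for its short plan.

In both cases $\Delta\le7\eta n+o(n)$. Let $\eta$ range over a sequence tending to $0$. By the Borel–Cantelli lemma, almost every choice of tables satisfies Proposition 5.5 for each such $\eta$ and all large $n$. Fix such tables and a stationary ergodic source $P$ with kernel (3).

For (a), use (6) and $\mathbf H(P_n)\ge nh(P)$. For (b), use (7) with $H_0=n(h(P)-\eta)$, for which $\xi\to0$ by the Shannon–McMillan–Breiman theorem. Finally, let $\eta\to0$. $\square$

### 5.4 Thresholds

**Corollary 5.6.** *Fix a profile $v$ and $\varepsilon\in[0,1)$. The following are equivalent.*

1. *$L_n^\varepsilon(v)=o(n)$.*
2. *Some sequence of decoders has $\mathcal L_\varepsilon(K^{(n)},P)=o(n)$ for each $P\in\mathcal P(v)$.*
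3. *If $\varepsilon>0$: $jv_j\to0$. If $\varepsilon=0$: $\sum_{j=a}^{2^a}v_j\to0$ as $a\to\infty$.*

The proof is in Appendix C. Every summable profile satisfies both conditions. The profile $v_j=1/(j\log(j+1))$ allows a vanishing rate with error $1/n$, but not with error zero.

Table 1 now follows. Its first row is (2). The entries of the form $\Theta(\cdot)$ come from Theorems 5.1 and 5.3. For the three limits, apply Theorem 5.4 with uniform $q$ to decoders within one bit of the minimax cost. For $\delta\le1/k-\beta$, the resulting source lies in $\mathcal P(v)$ and has $h(P)\ge\log k-2k\delta$. Letting $\delta\to0$ matches the plain-text upper bound.

## 6 Generative models

Kobus et al. (2024) estimate the cost of sampling from a large language model by its divergence from a smaller one. Theorem 5.4 shows that, in the worst case, savings of this kind depend entirely on common randomness. The two models can have uniformly close next-symbol probabilities, and exact samples can still cost the entropy rate.

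A short shared seed does not help. If a code uses $B$ shared random bits, the encoder can instead draw them and prepend them to its message. All our lower bounds therefore hold for the sum of the message length and $B$. For $v_j=A/j$, an exact code of vanishing minimax rate needs $(1-o(1))n\log k$ shared bits.

The tables in (3) are very large, but they can be replaced by models only slightly larger than the output.

**Proposition 6.1.** *For each large $n$ there is an explicit family of Markov sources of order $\lceil\log^2n\rceil$, each described by $O(n\log^4n)$ bits, whose transition probabilities are within $1/\log n$ of $1/k$. Its minimax cost of exact sample coding is $(1+o(1))n\log k$ without common randomness, and $O(n/\log^2n)$ with it.*

The proof is in Appendix D. The description length is optimal up to the logarithmic factor, since a model of $o(n)$ bits can simply be sent.

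## 7 Limitations and further work

The constants in Theorems 5.1 and 5.3 do not match. In particular, we do not determine the limiting rate for $v_j=A/j$ and $\varepsilon>0$. For exponentially decaying profiles, the bounds show that the rate vanishes but do not give its order. The upper bound needs the assumption $p\ge\beta$.

The lower bounds concern worst-case sources and statistical error. They do not say that a particular trained model is hard. They also do not rule out codes that use a pseudorandom seed and whose output is only computationally indistinguishable from a true sample.

## 8 Conclusion

Without common randomness, the analogy between universal sample coding and universal source coding extends to sources with memory only up to a sharp threshold near $v_j=1/j$. On one side, revealing a vanishing fraction of the string suffices. For profiles that are at least a constant multiple of $1/j$, no exact code improves, in the worst case, on the rate of generating the string at the encoder and compressing it.

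## A Upper bound proof

*Proof of Theorem 5.1.* Fix the past $u$ drawn by the encoder. It suffices to simulate the conditional law $P_n(\cdot|u)$, with cost and error bounded uniformly in $u$.

**Approximating kernels.** Put $\ell_i=2^i\ell_-$, and let $d$ be the least index with $\ell_d\ge n$. For $i<d$, let $\pi_i$ be the kernel $p$ evaluated after overwriting by $1$ all symbols more than $\ell_i$ steps back. Put $\pi_d=p$. In $\pi_0$, round the first $k-1$ probabilities down to multiples of $n^{-2}$ and give the remainder to the last symbol. With $\bar v_j=v_j+k/n^2$, we have

$$\pi_i\ge\beta/2,\qquad|\pi_i-p|\le\bar v_{\ell_i}.$$

The encoder sends $\pi_0$ and the last $\ell_-$ symbols of $u$. Since $k^{\ell_-}\le\sqrt n$, this takes $O(\sqrt n\log n)$ bits. Let $Q$ be the resulting Markov law on $\mathcal X^n$.

Bounding relative entropy by the $\chi^2$-divergence gives, for every past,

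$$\mathbf D_{\rm KL}(p\|\pi_i)\le2k\bar v_{\ell_i}^2/\beta\quad\text{nats}.\tag{10}$$

The case $i=0$, the chain rule and (1) prove (2).

For $1\le i\le d$, put

$$z_{i,t}(x)=\ln\frac{\pi_i(x_t|x_{<t})}{\pi_{i-1}(x_t|x_{<t})},\qquad\delta_i=4\bar v_{\ell_{i-1}}/\beta.$$

Then $|z_{i,t}|\le\delta_i$. With $u$ fixed, $z_{i,t}$ depends only on the coordinates of $x\in\mathcal X^n$ in $[t-\ell_i,t]$.

Partition $\{1,\dots,n\}$ into consecutive *$i$-blocks* of length $\ell_i$, the last possibly shorter. These partitions are nested, and there are at most $2n/\ell_i$ blocks at stage $i$. For an $i$-block $B$, let $I_B$ consist of $B$ and the $\ell_i$ preceding positions, within $\{1,\dots,n\}$.

Suppose a law $R$ equals $Q\prod_{i,B}g_{i,B}$, where $g_{i,B}$ depends only on the coordinates in $I_B$ and $|\ln g_{i,B}|\le a_i$. Since $\log n\le C\ell_i$, Lemma 5.2 simulates $R$ at total cost at most

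$$Cn\sum_{i=1}^da_i+C\sqrt n\log n.\tag{11}$$

**Exact samples.** Take $\ln g_{i,B}=\sum_{t\in B}z_{i,t}$ and $a_i=\ell_i\delta_i$. The product telescopes to $R=P_n(\cdot|u)$. By monotonicity of $v$,

$$\sum_{i<d}\ell_iv_{\ell_i}\le2V(\ell_-,n).$$

Also $\sum_{i<d}\ell_i\le2n$. Thus $\sum_ia_i\le CV(\ell_-,n)+C/n$, and (11) gives the first bound.

**Approximate samples.** Put $\omega=\max_{\ell_-\le j\le n}j\bar v_j$. If $\omega>1$, the encoder reveals the whole sample. Otherwise, note that $\delta_i\le C\omega/\ell_i$, and set

$$\sigma_i=k\ell_i\delta_i^2+3\delta_i\sqrt{\ell_i\ln n}.$$

Define depths $d_t\in\{0,\dots,d\}$ recursively in $t$. Let $M_{i,t}$ be the sum of $z_{i,t'}\mathbf 1\{d_{t'}\ge i\}$ over the times $t'<t$ in the $i$-block containing $t$. Let $d_t$ be the largest $i$ such that $|M_{i',t}|\le\sigma_{i'}$ for all $1\le i'\le i$.

Since $d_t$ depends only on $x_{<t}$, the product $R(x)=\prod_t\pi_{d_t}(x_t|x_{<t})$ is a probability law. It equals $Q\prod g_{i,B}$, with

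$$\ln g_{i,B}=\sum_{t\in B}z_{i,t}\mathbf 1\{d_t\ge i\}.$$

Once a partial sum exceeds $\sigma_i$ in absolute value, it receives no further terms. Hence $|\ln g_{i,B}|\le a_i:=\sigma_i+\delta_i$. Because the blocks are nested, induction on $t\in B$ shows that $\min\{d_t,i\}$ depends only on the coordinates in $I_B$. The same is then true of $g_{i,B}$. Finally,

$$\sum_ia_i\le C\omega\sum_i\Big(\frac1{\ell_i}+\sqrt{\frac{\ln n}{\ell_i}}\Big)\le C\omega.$$

Since $\omega\le\max_{\ell_-\le j\le n}jv_j+k/n$, (11) gives the claimed cost.

It remains to bound the error. Suppose that, for every $i$, all partial sums of $z_{i,t}(x)$ from the start of each $i$-block are at most $\sigma_i$ in absolute value. Then $d_t=d$ throughout, so $R(x)=P_n(x|u)$.

Under $P_n(\cdot|u)$, the conditional mean of $z_{i,t}$ is a difference of two divergences bounded by (10). Its absolute value is at most $k\delta_i^2$. By the Azuma–Hoeffding inequality, each partial sum exceeds $\sigma_i$ in absolute value with probability at most $2n^{-9/2}$. There are at most $n^2$ partial sums, so $\mathrm{TV}(R,P_n(\cdot|u))\le1/n$. $\square$

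## B Lower bound proof

We prove Proposition 5.5. Call the positions $s=J+1,\dots,n-J$ *anchors*. An anchor $s$ is *pinned* for $(w,x)$ if, for some integer $j$ with $\ell/2\le j\le s$,

$$K_w\{\tilde x:\tilde x_{s-j+1}^s=x_{s-j+1}^s\}>2^{-6\eta j}.$$

Otherwise it is *free*. Let $N_w(x)$ be the number of pinned anchors. These notions depend on the decoder but not on the tables.

**Lemma B.1.** *For each $w$ there is a prefix code on $\mathcal X^n$ with lengths*

$$\lambda_w(x)\le n\log k-(\log k-7\eta)N_w(x)+\log n+3.$$

*Proof.* Take the rightmost pinned anchor and a window witnessing that it is pinned. Repeat with the rightmost pinned anchor to the left of that window, and so on. The resulting windows are disjoint and cover all pinned anchors.

Encode their number in at most $\log n+2$ bits. For a window of length $j$, encode its endpoints and the index of its content among the fewer than $2^{6\eta j}$ words whose $K_w$-probability at that location exceeds $2^{-6\eta j}$. This takes at most $2\log n+3+6\eta j\le7\eta j$ bits, since $\eta j\ge5\log n$. Encode the remaining symbols jointly in plain text, losing at most one bit to rounding. $\square$

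We next define the test. For $t=s+i$ and $m=m_i$, let

$$b_{t,m}(x)=\sum_a\phi(a)q(a|x_{<t})+2\kappa\sum_{m'\in\mathcal M,\ m'<m}4^{-m'}f_{m'}(x_{<t}).$$

This is the mean of $\phi$ under the kernel (3) with the levels $m'\ge m$ removed, so $|b_{t,m}|\le1$. Put

$$\psi_{t,m}(x)=1-\tfrac12f_m(x_{t-r_m}^{t-1})\big(\phi(x_t)-b_{t,m}(x)\big)\in[0,2],\qquad F_s=\prod_{i=1}^T\psi_{s+i,m_i}.$$

Since $r_{m_i}$, $T$ and the order of $q$ are at most $J$, each $F_s$ is a function of $x_1^n$.

**Lemma B.2.** *For all tables, $\mathbf E_P[F_s\mid X_{\le s}]\le\theta$.*

*Proof.* By (3), with all tables evaluated at $X_{<t}$,

$$\mathbf E_P[\psi_{t,m}\mid X_{<t}]=1-\kappa f_m\sum_{m'\in\mathcal M,\ m'\ge m}4^{-m'}f_{m'}\le1-\tfrac23\kappa4^{-m}.$$

The factors are non-negative, so we may apply this successively for $i=T,\dots,1$. $\square$

Call $x$ *repeat-free* if its subwords of length $\ell$ are all distinct. If a window repeats an earlier one, each of its symbols must take a value determined by the preceding symbols. Since $p\le1-\beta$,

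$$P_n\{x\text{ is not repeat-free}\}\le n^2(1-\beta)^\ell\le n^{-8}.\tag{12}$$

Let $G_{w,s}$ be the set of repeat-free $x$ for which $s$ is free, and put

$$Y_w(x)=\sum_{s:\,x\in G_{w,s}}(F_s(x)-1).$$

The next lemma says that, at free anchors, the decoder cannot reproduce the suppression in Lemma B.2.

**Lemma B.3.** *With probability at least $1-e^{-n^2}$ over the tables, every message with $|w|\le n^2$ satisfies*

$$\sum_{x\in G_{w,s}}K_w(x)F_s(x)\ge K_w(G_{w,s})-n^{-2}\quad\text{for all anchors }s,\tag{13}$$

*and, if the plan is short,*

$$\sum_xK_w(x)|Y_w(x)|\le2n^{3/5}.\tag{14}$$

*Proof.* We use the inequality of McDiarmid (1989): if changing the $y$-th of finitely many independent variables changes $Z$ by at most $e_y$, then each tail of $Z-\mathbf EZ$ beyond $\zeta$ has probability at most $\exp(-2\zeta^2/\sum_ye_y^2)$.

Fix $w$ and $s$. For each level $m$ in the plan, put

$$Z_m=\sum_{x\in G_{w,s}}K_w(x)\prod_{i:\,m_i\le m}\psi_{s+i,m_i}(x).$$

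Condition on the tables of levels below $m$. Then $Z_m$ is a function of $f_m$ alone. For repeat-free $x$, the factors with $m_i=m$ read distinct entries of $f_m$, so they are independent with mean $1$. The conditional mean of $Z_m$ is therefore the corresponding sum for the preceding level of the plan, or $K_w(G_{w,s})$ if there is none.

For $y\in\mathcal X^{r_m}$, put

$$\mu_s(y)=\sum_{i:\,m_i=m}K_w\{x\in G_{w,s}:x_{s+i-r_m}^{s+i-1}=y\}.$$

Clearly $\sum_y\mu_s(y)\le n$. Since $i\le\eta r_m$, each of these contexts contains the window of length $\lceil r_m/2\rceil$ ending at $s$. As $s$ is free, this gives $\mu_s(y)\le n2^{-3\eta r_m}$.

The product in $Z_m$ has at most $\eta r_m$ factors. Changing $f_m(y)$ thus changes $Z_m$ by at most $e_y=2^{\eta r_m}\mu_s(y)$, and

$$\sum_ye_y^2\le n^22^{-\eta r_m}\le n^{-8}.\tag{15}$$

So $Z_m$ falls more than $n^{-3}$ below its conditional mean with probability at most $e^{-2n^2}$. The plan has at most $n$ levels. If this happens at none of them, (13) follows.

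Now let the plan be short, with level $m$, and again condition on the lower tables. For fixed repeat-free $x$, each $F_s(x)$ has mean $1$ and lies in $[0,2^T]$, so its variance is at most $2^T$. Moreover, $F_s(x)$ and $F_{s'}(x)$ are independent when $|s-s'|\ge T$. Hence

$$\mathbf EY_w(x)^2\le2nT2^T\le n^{6/5}.$$

The left side of (14) therefore has mean at most $n^{3/5}$. Changing $f_m(y)$ changes it by at most $2^T\sum_s\mu_s(y)$. By Cauchy–Schwarz and (15), the squares of these bounds sum to at most $n^{-6}$. Thus (14) fails with probability at most $e^{-2n^6}$.

There are fewer than $2^{n^2+1}$ messages of length at most $n^2$. The total failure probability is at most $2^{n^2+1}(n^2+1)e^{-2n^2}\le e^{-n^2}$. $\square$

*Proof of Proposition 5.5.* Fix tables satisfying Lemma B.3. Let $W$ be the message of any encoder meeting the error constraint, and let $X\sim K_W$ be the output. We may assume $\mathbf E|W|\le n\log k$, since otherwise both bounds hold for this encoder. Then $\Pr(|W|>n^2)\le(\log k)/n$.

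**Exact samples.** Here $X\sim P_n$. Average (13) over $W$, and use $F_s\ge0$, Lemma B.2 and (12). This gives

$$\Pr(s\text{ is free for }(W,X))\le\mathbf E_PF_s+C/n\le\theta+C/n.$$

Thus $\mathbf EN_W(X)\ge(n-2J)(1-\theta)-C$, and Lemma B.1 gives $\mathbf E\lambda_W(X)\le\Delta+C\log n$. The message followed by the codeword of Lemma B.1 is a prefix-free description of $X$. Therefore

$$\mathbf H(P_n)\le\mathbf E|W|+\mathbf E\lambda_W(X),$$

which proves (6).

**Approximate samples.** Let the plan be short, and let $\mathcal A$ be the set of $x$ such that:

1. $x$ is repeat-free and $-\log P_n(x)\ge H_0$;
2. $|w|+\lambda_w(x)\ge-\log P_n(x)-\log n$ for every message $w$;
3. $\sum_sF_s(x)\le(n-2J)\theta+n^{4/5}$.

Under $P_n$, condition 1 fails with probability at most $\xi+n^{-8}$. Condition 2 fails with probability at most $1/n$, by Kraft's inequality $\sum_{w,x}2^{-|w|-\lambda_w(x)}\le1$.

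For condition 3, the variables $F_s-\mathbf E_P[F_s|X_{\le s}]$ have variance at most $2^T$, and are uncorrelated at distance $T$ or more. Their sum has variance at most $n^{6/5}$. By Lemma B.2 and Chebyshev's inequality, the condition fails with probability at most $n^{-2/5}$.

The output lies in $\mathcal A$ with probability at least $P_n(\mathcal A)-\varepsilon$. By (14) and Markov's inequality, the event

$$X\in\mathcal A,\qquad|Y_W(X)|\le n^{4/5}$$

therefore has probability at least $1-\varepsilon-\xi-Cn^{-1/5}$. On this event, the number of free anchors is

$$\sum_{s\text{ free}}F_s(X)-Y_W(X)\le(n-2J)\theta+2n^{4/5}.$$

Lemma B.1 gives $\lambda_W(X)\le\Delta+Cn^{4/5}$. Conditions 1 and 2 then give $|W|\ge H_0-\Delta-Cn^{4/5}$. Since $|W|\ge0$ always and $H_0-\Delta\le n\log k$, taking expectations proves (7). $\square$

## C Threshold proof

*Proof of Corollary 5.6.* Clearly 1 implies 2. Write $S(a)=\sum_{j=a}^{2^a}v_j$. Since $jv_j\le2S(\lceil j/2\rceil)$, the condition $S(a)\to0$ implies $jv_j\to0$. For large $n$,

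$$V(\ell_-,n)\le\ell_-v_{\ell_-}+S(\ell_-)+S(2^{\ell_-}).$$

Thus 3 implies 1 by Theorem 5.1.

Suppose 3 fails, and fix a sequence of decoders. Take $q$ uniform, $\eta=\beta/7$, $J=\lfloor n/4\rfloor$, $\mathcal M=\{m\ge m_0\}$ and $r_m=\rho_m$. We find plans with $1-\theta\ge c_0$ for infinitely many $n$, where $c_0>0$ does not depend on $m_0$.

*Case 1: $jv_j\ge\delta>0$ infinitely often.* Then $4^{-m}r_m\ge\delta/4$ for infinitely many $m$. For each large such $m$, take $n=2^{\lfloor\eta r_m/10\rfloor}$. Level $m$ is visible, and its short plan has $T\ge\eta r_m/200$. This bounds $1-\theta$ away from zero.

*Case 2: $jv_j\to0$, $\varepsilon=0$, and $S(a)\ge\delta>0$ infinitely often.* For each large such $a$, the sum of $v_j$ over one of $[a,a^2]$ and $[a^2,2^a]$ is at least $\delta/2$. Call that interval $[a',a'']$, and note that $a''\le2^{\sqrt{a'}}$. With $n=2^{\lfloor\eta a'/10\rfloor}$, we have $\ell\le a'$ and $a''\le J$. By (8), for large $a$,

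$$\delta/2\le V(\ell,J)\le3\Gamma+4Jv_J.$$

Hence $\Gamma\ge\delta/7$ eventually, and the long plan suffices by (5).

Choose $m_0$ so that $2k4^{-m_0}\le c_0/8$ and the ranges are positive. By the Borel–Cantelli lemma, one choice of tables satisfies Proposition 5.5 at all large selected $n$. Take a stationary ergodic source $P$ with this kernel. It lies in $\mathcal P(v)$. By (4), together with (7) in Case 1 and (6) in Case 2,

$$\limsup_n\mathcal L_\varepsilon(K^{(n)},P)/n\ge(1-\varepsilon)c_0/8>0.$$

So 2 fails. $\square$

## D Small models

*Proof of Proposition 6.1.* We replace the random table by one of limited independence, using the standard moment method (see Bellare and Rompel, 1994).

In (3), take $q$ uniform and a single level $m$, with $1/(4\log n)<4^{-m}\le1/\log n$ and range $r=\lceil\log^2n\rceil$. Embed $\mathcal X^r$ in the field with $2^{\lceil r\log k\rceil}$ elements. Let the sign $f_m(y)$ be given by the first bit of the value at $y$ of a polynomial of degree less than $2nr$. Each such polynomial is described by $O(n\log^4n)$ bits. For a uniformly random polynomial, any $2nr$ entries of the table are independent and uniform.

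The divergence of each $P_n$ from the uniform law is $O(n/\log^2n)$, by the $\chi^2$ bound. Equation (1) gives the claim with common randomness.

For the lower bound, fix a decoder and $\eta$. Take $J=\lfloor\sqrt n\rfloor$ and the long plan. Since $\Gamma\ge(\log n)/4$, we have $\theta\to0$.

The left side $Z$ of (13) is a polynomial of degree at most $r$ in the table entries. Its first $2n$ moments are therefore the same as for a fully random table. In particular, $\mathbf EZ=K_w(G_{w,s})$. Integrating the tail bound that follows from (15) gives

$$\mathbf E(Z-\mathbf EZ)^{2n}\le2\,n!\,(2n^8)^{-n}\le2n^{-7n}.$$

By Markov's inequality, (13) fails for a given pair $(w,s)$ with probability at most $2n^{-3n}$. Some member of the family thus satisfies (13) for all anchors and all $|w|\le n\log n$.

If $\mathbf E|W|\le n\log k$, longer messages have probability $O(1/\log n)$. The proof of (6) then applies, with $O(n/\log n)$ in place of $C\log n$. By (4), the cost is at least $n\log k-7\eta n-o(n)$. The family does not depend on $\eta$, so we may let $\eta\to0$. Plain text gives the matching upper bound. $\square$
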